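\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\parbold}[1]{\smallskip\noindent\textbf{#1}.\ }
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\Err}{\mathrm{Err}}

\title{Conformal Prediction on Sparse Growing Graphs\\ Takes Logarithmically Many Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction (CP) on a growing graph needs a symmetry assumption, and a standard one that permits sparsity is edge exchangeability. Under it the nodes are not exchangeable, because late nodes tend to be rare ones. We show that the existing remedy, inverse-degree weighting, can have coverage zero, and that no other use of a fixed calibration set stays both valid and informative in general. We then calibrate each new node on the $\ell$ oldest comparable leaves of the graph. On every edge-exchangeable sequence this gives each node exact coverage, whether it is predicted on arrival or later, and the empirical coverage obeys a sharp beta-binomial bound. Over $T$ edges the method requests at most $3\ell(1+\log(T/\ell))$ labels in expectation. This is optimal: on power-law graphs, keeping $M$ nodes calibrated at level $\alpha$ to accuracy $\epsilon$ takes $\Theta(\alpha\epsilon^{-2}\log M)$ labels.
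\end{abstract}

\section{Introduction}

A graph neural network (GNN) is often trained once and then applied to nodes that join the graph much later. Its softmax output carries no guarantee for these nodes. Conformal prediction (CP) replaces that output by a set which contains the true label with probability $1-\alpha$ \citep{vovk2005}. It does so by ranking a test node among labeled calibration nodes that are exchangeable with it. On a fixed graph, a random split supplies such nodes \citep{zab2023,huang2023}.

\citet{zb2024} took up the inductive case, in which the graph keeps growing. For node-exchangeable sequences they showed that one calibration set can be reused indefinitely, provided its scores are recomputed on the current graph. Infinite node-exchangeable graphs are dense or empty, however. They therefore also considered edge-exchangeable sequences, which can be sparse \citep{cai2016,crane2018}, and proposed to weight the calibration nodes by inverse degree (EdgeEx CP). More recent work on inductive graphs drops exchangeability, but it observes the label after every prediction and controls only a long-run average \citep{xu2026}.

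This leaves a basic question. Can every node of a sparse growing graph receive a valid prediction set, and how many labels does that take?

We answer it for edge-exchangeable sequences. Our starting point is that a node has degree one at the moment it appears. As in the missing-mass estimator of \citet{good1953}, it should be compared with the other nodes seen exactly once, the \emph{leaves}. Leaves eventually acquire a second edge, so calibration nodes have to be replaced. We prove that logarithmically many replacements suffice, and that replacing them costs nothing in the reliability of the coverage.

We call the method LeafCP, and we show the following.
(i) EdgeEx CP can miss every test node, and a fixed calibration set expires however it is used (Proposition~\ref{prop:fail}, Theorem~\ref{thm:expiry}).
(ii) LeafCP covers each node with probability exactly $1-\alpha$, on arrival or at a later time (Theorem~\ref{thm:exact}).
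(iii) Its empirical coverage on any evaluation mask satisfies a sharp beta-binomial bound, with no stability assumption on the model (Theorem~\ref{thm:law}).
(iv) It needs only logarithmically many labels on every sequence, and on power-law graphs no method improves on this by more than a constant factor (Theorems~\ref{thm:labels} and~\ref{thm:optimal}).

\section{Background: Conformal Prediction on a Fixed Graph}

A conformity score $s(v,y)$ is large when the label $y$ from a finite set $\gY$ is plausible for node $v$. We fix integers $1\le k\le\ell$ and put $\alpha=k/(\ell+1)$; other levels are rounded down. Given $\ell$ calibration nodes, CP returns the labels whose score exceeds the $k$-th smallest true-label calibration score.

Let $\Theta\sim\mathrm{Beta}(k,\ell+1-k)$, and given $\Theta$ let $B_j\sim\mathrm{Binomial}(j,\Theta)$. Then
\begin{equation}\label{eq:moments}
\E[B_j/j]=\alpha,\qquad \mathrm{Var}(B_j/j)\le\alpha(1-\alpha)\Big(\frac1j+\frac1{\ell+2}\Big).
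\end{equation}

\begin{theorem}[\citealp{marques2023}; see also \citealp{huang2023}]\label{thm:fixed}
If the true-label scores of $\ell$ calibration nodes and $j$ test nodes are exchangeable and almost surely distinct, the number of miscovered test nodes has the law of $B_j$.
\end{theorem}

This is our benchmark: on a fixed graph, $\ell$ labels give accuracy of order $\sqrt{\alpha/\ell}$ on arbitrarily large test sets.

\section{Inductive GNNs under Edge Exchangeability}\label{sec:setting}

The graph grows through an exchangeable sequence of edges $e_1,e_2,\dots$, finite or infinite. An edge record contains an ordered list of at most $r$ distinct nodes, with their features and hidden labels. Ordinary graphs have $r=2$, and undirected edges are oriented at random. Larger $r$ covers hypergraphs. Endpoints that need no prediction, such as those of a fixed training graph, are kept in the record but left off the list. Thus a user--item graph in which only users are classified has $r=1$. Parallel edges are told apart by independent random marks.

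Write $\gE_t=\{e_1,\dots,e_t\}$ for the unordered edge set and $K_t$ for its number of listed nodes. Let $\gF_t$ be the $\sigma$-field generated by $\gE_t,e_{t+1},e_{t+2},\dots$, so that $\gF_t\subseteq\gF_{t-1}$. Exchangeability means that, given $\gF_t$, the arrival order of $\gE_t$ is uniform.

\parbold{Leaves} A \emph{leaf} at time $t$ is a node that lies in exactly one edge of $\gE_t$. For $b\ge1$ let
\[
P_t^b=\{e\in\gE_t: e\text{ contains at least $b$ leaves at time }t\},\qquad N_t^b=|P_t^b|.
\]
For $e\in P_t^b$, let $u_t^b(e)$ be the $b$-th leaf in the list of $e$. The nodes \emph{born} at time $t$ are exactly the leaves of $e_t$. We number the nodes in order of birth by setting $v_{K_t-b+1}=u_t^b(e_t)$. With this convention, for $m\le K_t$,
\begin{equation}\label{eq:birth}
v_m\text{ is born at time }t\iff e_t\in P_t^{K_t-m+1}.
\end{equation}
The set on the right is $\gF_t$-measurable.

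\parbold{The issue with a fixed calibration set} In the protocol of \citet{zb2024}, the endpoints of the first $n$ edges are labeled and all later nodes are test nodes. Their Theorem~4 asserts that EdgeEx CP then has coverage $1-\alpha$. That statement does not hold in general.

\begin{proposition}\label{prop:fail}
For all $\alpha,\delta\in(0,1)$ there are a labeled simple graph, a permutation-equivariant score and an $n$ with the following property. If the edges arrive in uniformly random order, then with probability at least $1-\delta$ there are test nodes, and EdgeEx CP miscovers all of them at all prediction times.
\end{proposition}

Better weights cannot remove the underlying obstacle. A method that ignores the data and includes each label with probability $1-\alpha$ is valid, and its expected set size is $(1-\alpha)|\gY|$. The next theorem says when nothing better is possible.

\begin{theorem}[Calibration sets expire]\label{thm:expiry}
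Consider any method that sees the entire unlabeled sequence but only the labels in $e_1,\dots,e_n$. Let $\gC_m$ be its set for $v_m$.
\begin{enumerate}
\item[(a)] Let $t>n$ fixed edges with $N=N_t^1\ge1$ arrive in uniform order, and condition on $v_{K_t}$ being born at time $t$. If the method covers this node with probability at least $1-\alpha$ for every labeling, then for every labeling
\[
\E|\gC_{K_t}|\ge\Big(1-\alpha-n\frac{N-1}{t-1}\Big)|\gY|.
\]
\item[(b)] Let the edges be i.i.d.\ on the node set $\{1,2,\dots\}$, with $w_i=\Pr[i\in e_1]>0$. If the expected coverage over $v_1,\dots,v_M$ is at least $1-\alpha$ for every labeling, then for every labeling and every $J\ge0$,
\[
\frac1M\sum_{m\le M}\E|\gC_m|\ge\Big(1-\alpha-\frac JM-n\sum_{i>J}w_i\Big)|\gY|.
\]
\end{enumerate}
\end{theorem}

Since $\sum_iw_i\le r$, taking $J=\sqrt M$ makes the bound in (b) tend to $(1-\alpha)|\gY|$ for every such edge law.

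\parbold{Sparsity} We call the law in (b) a \emph{power law} if
\begin{equation}\label{eq:power}
c_1i^{-1/\sigma}\le w_i\le c_2i^{-1/\sigma}\quad\text{for all }i,
\end{equation}
for some $\sigma\in(0,1)$ and $c_1,c_2>0$. The dependence between the endpoints of an edge is unrestricted. Here $\E K_t=\sum_i(1-(1-w_i)^t)$ is of order $t^\sigma$. A graph with $M$ nodes therefore has average degree of order $M^{1/\sigma-1}$, counting multiplicity, and is sparse if $\sigma>1/2$. Taking $J$ to be a small multiple of $M$ shows that $n$ calibration edges are useless once the average degree is much larger than $n$.

\section{Conformal Prediction for Edge-Exchangeable Sequences}

Suppose that $v_m=u_t^b(e_t)$ is born at time $t$. We call the edges of $P_t^b$ its \emph{peers}.

\parbold{Scores and prediction times} We allow any $\gF_t$-measurable score $s_{t,b}(u,y)$. This includes every permutation-equivariant GNN evaluated at the birth time, after a fixed delay, or at a fixed final time. Different nodes may use different times and different models. The score of a peer $e$ is $\bar s(e)=s_{t,b}(u,y_u)$, where $u=u_t^b(e)$ and $y_u$ is its true label. We assume that the peers have distinct scores, which independent node-level noise can ensure.

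\begin{definition}[LeafCP]\label{def:leaf}
Let $S$ consist of the $\ell$ oldest edges of $P_t^b\setminus\{e_t\}$, or all of them if there are fewer. Request the labels of $u_t^b(e)$, $e\in S$, that are not yet known. With an independent $U_m\sim\mathrm{Uniform}(0,1)$, return
\begin{equation}\label{eq:set}
\gC_m=\Big\{y:\ \#\{e\in S:\bar s(e)<s_{t,b}(v_m,y)\}+U_m>\alpha(|S|+1)\Big\}.
\end{equation}
\end{definition}

When $|S|=\ell$, the variable $U_m$ has no effect and \eqref{eq:set} is the usual CP set. The calibration nodes are chosen at the birth of $v_m$. They need not still be leaves when a delayed prediction is made. A node whose label is requested later still counts as a test node.

\subsection{Coverage of Each Node}

\begin{theorem}\label{thm:exact}
On every edge-exchangeable sequence, LeafCP satisfies
\[
\Pr\big[y_{v_m}\in\gC_m\mid\gF_t,\ v_m\text{ is born at time }t\big]=1-\alpha.
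\]
In particular, $\Pr[y_{v_m}\in\gC_m\mid\gF_T]=1-\alpha$ whenever $m\le K_T$. For $t>n$, the displayed identity also holds if \eqref{eq:set} is used with $S=P_t^b\cap\gE_n$.
\end{theorem}

Proofs of the theorems are in Appendix~\ref{app:proofs}. The last statement repairs the fixed-label protocol: one keeps only the calibration edges that are still peers. For $b=1$ their expected number is $n(N_t^1-1)/(t-1)$, the same quantity that limits every method in Theorem~\ref{thm:expiry}(a).

\subsection{Coverage of an Evaluation Mask}

A user observes one growing graph, so the realized coverage matters as much as its mean. For a set $W$ of node indices, which we call a mask, let
\[
\Err(W)=\frac1{|W|}\sum_{m\in W}\one\{y_{v_m}\notin\gC_m\}.
\]
Theorem~\ref{thm:fixed} does not apply to this quantity. The test nodes are not exchangeable, their scores can be unrelated, and their calibration sets overlap in a way that depends on the graph. An earlier test node can even become a calibration node. Nevertheless, the following bound holds.

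\begin{theorem}\label{thm:law}
Fix $T$ and condition on $\gF_T$. Let $W\subseteq\{1,\dots,K_T\}$ and $j=\lfloor|W|/r\rfloor\ge1$. For every convex $\phi:\mathbb R\to\mathbb R$, LeafCP satisfies
\begin{equation}\label{eq:cx}
\E\,\phi(\Err(W))\le\E\,\phi(B_j/j).
\end{equation}
Consequently,
\[
\Pr\big[|\Err(W)-\alpha|\ge\epsilon\big]\le2\exp\Big(-\frac{2\epsilon^2}{1/j+1/(\ell+2)}\Big).
\]
For all $r,j,k,\ell$, some sequence and some mask of size $rj$ attain equality in \eqref{eq:cx}.
\end{theorem}

The bound does not involve the horizon, the degrees or the model. The factor $r$ appears because one edge can bring $r$ nodes that are miscovered together.

The proof runs time backwards, deleting edges in random order. Once the birth edge of a node is deleted, its coverage stays undecided until at most $\ell$ of its peers remain. We represent all undecided nodes, and all nodes whose births are yet to be undone, as functions of a single auxiliary P\'olya urn. A coupling of two reweighted urns shows that the expected value of $\phi$ in this representation can only decrease as edges are deleted.

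\parbold{Node-specific prediction times} We may split $P_t^b$ into cells by any $\gF_t$-measurable rule, and take the cell of $e_t$ as the peer set. Theorems~\ref{thm:exact} and~\ref{thm:law} remain true. For example, each node can be predicted at the first checkpoint where the model is confident about it, and compared with the peers that would be predicted at that same checkpoint. The label bounds below concern the unsplit method.

\section{The Label Complexity of Staying Calibrated}

\subsection{Logarithmically Many Labels Suffice}

\begin{theorem}\label{thm:labels}
Let $T\ge\ell$. On every edge-exchangeable sequence, the expected number of labels that LeafCP requests up to time $T$, given $\gF_T$, is at most
\[
\ell\sum_{b=1}^r(r-b+1)\Big(1+\log\frac{T}{\max(\ell,N_T^b)}\Big).
\]
For ordinary graphs this is at most $3\ell(1+\log(T/\ell))$.
\end{theorem}

The ratio $N_T^b/T$ is the Good--Turing estimate of the chance that an edge brings at least $b$ new nodes. So LeafCP pays $O(\ell)$ labels each time one of these discovery rates halves, and it does not need to know the rates. With $\alpha=0.1$ and $\ell=99$, a graph of $10^9$ edges costs fewer than $5100$ labels in expectation.

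\subsection{Logarithmically Many Labels Are Necessary}

Fix an edge law with $r=2$ that satisfies \eqref{eq:power}, and let $\gY=\{0,1\}$. We compare LeafCP with a much larger class of methods. A method may know the edge law, see the entire unlabeled sequence with node identities, and adaptively request any finite number of labels. Only then must it output $\gC_1,\dots,\gC_M$.

Coverage alone is free, since a method can always return $\gY$. We therefore also ask it to discard a label that is rare enough to be discarded.

\begin{definition}\label{def:cal}
Let $0<\epsilon\le\alpha$ and let $L\ge1$ be an integer. A method is \emph{$\epsilon$-calibrated} if it meets two conditions.
\begin{enumerate}
\item[(V)] For every labeling and every block $W\subseteq\{1,\dots,M\}$ of $L$ consecutive indices, $\E(\Err(W)-\alpha)_+\le\epsilon$.
\item[(I)] If the labels are i.i.d.\ $\mathrm{Bernoulli}(\alpha-\epsilon)$, independently of the edges, then $\frac1m\sum_{i\le m}\Pr[1\in\gC_i]\le\epsilon/(15\alpha)$ for all $\sqrt M\le m\le M$.
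\end{enumerate}
Its cost is its expected number of requests under the labels in (I). Let $\Lambda(M)$ be the infimum of the cost over $\epsilon$-calibrated methods.
\end{definition}

\begin{theorem}\label{thm:optimal}
There are $c,C>0$, depending only on $\sigma,c_1,c_2$, such that the following holds. For all real $0<\epsilon\le\alpha\le1/10$, all $L\ge3\alpha/\epsilon^2$, and all sufficiently large $M$,
\[
c\,\frac{\alpha}{\epsilon^2}\log M\ \le\ \Lambda(M)\ \le\ C\,\frac{\alpha}{\epsilon^2}\log M.
\]
LeafCP with $\ell=\lceil100\alpha/\epsilon^2\rceil$ attains the upper bound. The lower bound holds for every $L\ge1$.
\end{theorem}

The reason is that the nodes born in different epochs come mostly from disjoint ranges of $w_i$. There are of order $\log M$ epochs, and the model could be slightly worse in any one of them. Each epoch therefore needs its own $\alpha/\epsilon^2$ labels.

The logarithm is needed even for the ordinary marginal guarantee. With $\epsilon=\alpha$ and $L=1$, condition (V) follows from coverage $1-\alpha$ at each node. Condition (I) then only asks that a label which never occurs be excluded $14$ times out of $15$. Any such method needs $\Omega(\alpha^{-1}\log M)$ labels.

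\parbold{Limitations} The guarantees assume edge exchangeability and do not cover the sparse models of \citet{caron2017}. LeafCP must be able to request labels of chosen nodes. Scores and prediction times may not depend on the order of the edges up to the node's birth. This excludes retraining on the requested labels, and choosing a time after inspecting the calibrated set. The matching lower bound is for power laws, and we have not optimized its constants. The paper is theoretical and reports no experiments.

\section{Conclusion}

On sparse edge-exchangeable graphs a calibration set cannot in general be collected once and kept. It has to be renewed, but only at a logarithmic rate. Calibrating on the oldest leaves gives every node exact coverage and gives every mask a sharp bound on its empirical coverage. On power-law graphs it does so with the smallest possible number of labels, up to a constant factor.

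\appendix

\section{Algorithm for LeafCP}

For each $b\le r$, store $P_t^b$ as a doubly linked list in order of arrival. When $e_t$ arrives:
\begin{enumerate}
\item For each node of $e_t$ that was a leaf, find its earlier edge. If that edge currently has $b$ leaves, remove it from list $b$ and lower its leaf count by one.
\item If $e_t$ brings $d$ new nodes, append it to lists $1,\dots,d$.
\item For each $b\le d$, take the first $\ell$ entries of list $b$ other than $e_t$, or all of them if there are fewer. Record their $b$-th leaves and request any missing labels.
\item At the prediction time of $u_t^b(e_t)$, score it and the recorded nodes, and return \eqref{eq:set}.
\end{enumerate}

\parbold{Computational complexity} Updating the lists takes $O(r)$ operations per edge. A prediction needs the model outputs of at most $\ell+1$ nodes and one quantile.

\section{Addition to the Theory}\label{app:proofs}

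\subsection{Expiry and Coverage of Each Node}

\begin{proof}[Proof of Theorem~\ref{thm:expiry}]
Fix a labeling and a label $y$. We bound the probability that $y$ is included, and then sum over $y$.

(a) Change the labels of all leaves of $\gE_t$ to $y$. Under the new labeling the method includes $y$ with probability at least $1-\alpha$. Run it under both labelings with the same edge order and internal randomness. The outputs agree unless one of the other $N-1$ edges of $P_t^1$ is among the first $n$. This has probability at most $n(N-1)/(t-1)$.

(b) Change the labels of all nodes $i>J$ to $y$. Denote the new labeling by $y'$ and the resulting sets by $\gC'_m$, coupled as before. The outputs agree outside the event $H$ that $e_1,\dots,e_n$ contain a node $i>J$. Hence
\[
\one\{y\in\gC_m\}\ge\one\{y'_{v_m}\in\gC'_m\}-\one\{v_m\le J\}-\one_H .
\]
At most $J$ indices $m$ have $v_m\le J$, and $\Pr[H]\le n\sum_{i>J}w_i$. Average over $m\le M$ and take expectations.
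\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Condition on $\gF_t$. This fixes $b=K_t-m+1$, the set $P_t^b$ and its scores. Condition also on the set of arrival positions occupied by $P_t^b$. By \eqref{eq:birth}, the node $v_m$ is born at time $t$ exactly when this set contains $t$. For either choice of $S$, this set also determines the positions of $S$.

The peers are assigned to their positions uniformly at random. Thus $\#\{e\in S:\bar s(e)<\bar s(e_t)\}$ is uniform on $\{0,\dots,|S|\}$. Adding $U_m$ gives a uniform variable on $(0,|S|+1)$, which proves the identity. Summing over $t\le T$ and using $\gF_T\subseteq\gF_t$ gives the statement conditional on $\gF_T$. If the peers are split into cells, apply the argument to each cell.
\end{proof}

\subsection{Coverage of an Evaluation Mask}

\parbold{An auxiliary urn} Independently of the graph, run a P\'olya urn that starts with $k$ red and $\ell+1-k$ blue balls. Index its draws by $n=\ell+1,\ell+2,\dots$, let $\eta_n$ indicate a red draw, and let $x_n$ count the red balls afterwards:
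\[
x_\ell=k,\qquad x_n=x_{n-1}+\eta_n,\qquad \Pr[\eta_n=1\mid\text{earlier draws}]=x_{n-1}/n .
\]
We use three standard facts. First, $x_{\ell+j}-k$ has the law of $B_j$. Second, the draws are exchangeable, also conditionally on any initial segment. Third, consider two urns of equal size in which the second has at least as many red balls. Driving them with common uniform variables makes every red draw of the first a red draw of the second.

\begin{lemma}\label{lem:urn}
Let $n,n'>\ell$ and $p=x_{n'-1}/n'$. The weights $p(1-\eta_n)$ and $(1-p)\eta_n$ have the same expectation. Let $\eta^-$ and $\eta^+$ have the probability laws obtained by reweighting the urn with the first and second weight, respectively. They can be coupled so that
\[
\eta_h^-=\eta_h^+\ \text{ for }h<\min(n,n'),\qquad \eta_h^-\le\eta_h^+\ \text{ for all }h,\qquad \eta_n^-=0,\quad\eta_n^+=1 .
\]
\end{lemma}

\begin{proof}
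Suppose $n'\le n$. Given the draws before $n'$, the draw $\eta_n$ is red with probability $p$, so both weights have conditional mean $p(1-p)$. Their expectations agree, and the draws before $n'$ can be taken equal. The remaining draws are those of the urn conditioned on $\eta_n=0$ or on $\eta_n=1$. By exchangeability we may perform draw $n$ first. The other remaining draws then come from urns with one additional blue ball or one additional red ball. Couple them by the third fact.

Suppose $n'>n$. Let $f$ be any function of the draws before $n'$ other than $\eta_n$. By exchangeability,
\[
\E[f\,p(1-\eta_n)]=\E[f\,\eta_{n'}(1-\eta_n)]=\E[f\,(1-\eta_{n'})\eta_n]=\E[f\,(1-p)\eta_n].
\]
So the expectations agree and these draws can be taken equal. The weights depend only on draws before $n'$. From draw $n'$ onwards both processes are therefore ordinary urns, and the second has one more red ball. The third fact applies again.
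\end{proof}

\begin{lemma}\label{lem:main}
Condition on $\gF_T$. Suppose that distinct elements of $W\subseteq\{1,\dots,K_T\}$ differ by at least $r$, and let $X=|W|\Err(W)$. Then $\E\phi(X)\le\E\phi(B_{|W|})$ for every convex $\phi$.
\end{lemma}

\begin{proof}
At most $r$ nodes are born at one time, so the nodes indexed by $W$ have different birth times. We reveal $e_T,e_{T-1},\dots$ in turn. Let $\gH_t$ be generated by $\gF_t$ and the variables $U_m$ with $m>K_t$. Given $\gH_t$, the edge $e_t$ is uniform on $\gE_t$ and independent of the unrevealed $U_m$.

\parbold{Part 1: a potential} Fix $t$ and consider $i\in W$ with $i>K_t$. The birth edge of $v_i$, its peers and their scores are known from $\gH_t$. Let $Q_i$ be the set of its peers in $\gE_t$. Let $A_i\subseteq Q_i$ contain those whose score is below the true-label score of $v_i$. Put $n_i=|Q_i|$ and $a_i=|A_i|$.

If $n_i\le\ell$, the calibration set of $v_i$ contains $Q_i$, and its other members are determined by the known order after time $t$. So $\gH_t$ determines whether $v_i$ is covered, and we call $i$ \emph{settled}. When $n_i=\ell$, the error indicator is $\one\{a_i<k\}=\one\{x_\ell>a_i\}$. Let $D$ be the number of errors among settled indices.

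If $n_i>\ell$, call $i$ \emph{open} and put $g_i(x)=\one\{x>a_i\}$.

Let $j=|W\cap\{1,\dots,K_t\}|$. If $j\ge1$, introduce one more open index $0$, with $n_0=\ell+j$ and $g_0(x)=x-k$. We call $n_i$ the \emph{level} of $i$. All sums below run over open indices. Define
\[
\Psi_t=\E_{\rm urn}\,\phi\Big(D+\sum_ig_i(x_{n_i})\Big),
\]
where only the urn is averaged. Then $\Psi_T=\E\phi(B_{|W|})$ and $\Psi_0=\phi(X)$. It suffices to prove
\begin{equation}\label{eq:super}
\E[\Psi_{t-1}\mid\gH_t]\le\Psi_t .
\end{equation}

\parbold{Part 2: deleting an edge} If $j\ge1$, let $m$ be the largest element of $W$ with $m\le K_t$, and put $Q_0=P_t^{K_t-m+1}$. This set may be empty. By \eqref{eq:birth}, a node indexed by $W$ is born at time $t$ exactly when $e_t\in Q_0$, and that node is $v_m$.

In $\Psi_t$, term $i$ equals $g_i(x_{n_i-1}+\eta_{n_i})$. We claim that on the event $e_t=z$,
\begin{equation}\label{eq:after}
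\Psi_{t-1}=\E_{\rm urn}\,\phi\Big(D+\sum_ig_i(x_{n_i-1}+\zeta_i)\Big),
\end{equation}
where all the notation refers to time $t$ and the bits $\zeta_i$ are as follows.
\begin{itemize}
\item If $z\notin Q_i$, the term is unchanged, so $\zeta_i=\eta_{n_i}$.
\item If $i\ne0$ and $z\in Q_i$, then $(a_i,n_i)$ becomes $(a_i-\one\{z\in A_i\},n_i-1)$. So $\zeta_i=\one\{z\in A_i\}$. This is also correct when $i$ becomes settled.
\item If $z\in Q_0$, then $j$ drops by one and $\zeta_0$ is the new contribution of $v_m$. Write $q=|Q_0|$, and let $a(z)$ count the edges of $Q_0$ with a lower score than $z$. If $q>\ell$, then $\zeta_0=\one\{x_{q-1}>a(z)\}$. If $q\le\ell$, then $\zeta_0=\one\{a(z)+U_m\le\alpha q\}$.
\end{itemize}
This verifies \eqref{eq:after}. Now put
\[
d_i=g_i(x_{n_i-1}+1)-g_i(x_{n_i-1}),\qquad p_i=x_{n_i'-1}/n_i',
\]
where $n_i'=n_i$ for $i\ne0$ and $n_0'=\max(|Q_0|,\ell+1)$. Thus $d_0=1$, and $d_i=\one\{x_{n_i-1}=a_i\}$ for $i\neq0$. For every fixed urn path and nonempty $Q_i$,
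\begin{equation}\label{eq:mean}
\text{the average of $d_i\zeta_i$ over $z\in Q_i$ and $U_m$ equals $d_ip_i$.}
\end{equation}
Indeed, for $i\ne0$ the average of $\zeta_i$ is $a_i/n_i$, which equals $p_i$ when $d_i=1$. For $i=0$, the rank $a(z)$ runs through $0,\dots,q-1$. The average is then $x_{q-1}/q$ if $q>\ell$, and $\alpha=x_\ell/(\ell+1)$ otherwise.

\parbold{Part 3: separating the terms} Let $\nabla\phi(u)=\phi(u+1)-\phi(u)$, a nondecreasing function. Define
\begin{align*}
R_i(\zeta)=D+g_i(x_{n_i-1})&+\sum_{h:\,n_h>n_i}g_h(x_{n_h-1}+\zeta_h)\\
&+\sum_{h\ne i:\,n_h=n_i}g_h(x_{n_i-1}+\one\{h<i\})+\sum_{h:\,n_h<n_i}g_h(x_{n_h}).
\end{align*}
Let $\Delta$ be the change in the value of $\phi$ when all bits $\eta_{n_i}$ are replaced by $\zeta_i$, with the numbers $x_{n_i-1}$ held fixed. Then
\begin{equation}\label{eq:separate}
\Delta\le\sum_i(\zeta_i-\eta_{n_i})\,d_i\,\nabla\phi(R_i(\zeta)).
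\end{equation}
To see this, replace the bits one level at a time, starting from the highest. All bits at level $n$ start at the same value $\eta_n$.

If $\eta_n=0$, raise the required bits in increasing order of index. When bit $i$ is raised, every other bit $h$ at that level is at most $\one\{h<i\}$. The change is therefore at most $d_i\nabla\phi(R_i(\zeta))$.

If $\eta_n=1$, lower the required bits in decreasing order of index. When bit $i$ is lowered, every other bit $h$ at that level is at least $\one\{h<i\}$. The change is therefore at most $-d_i\nabla\phi(R_i(\zeta))$. This proves \eqref{eq:separate}.

Let $R_i^0$ and $R_i^1$ be the values of $R_i$ when all $\zeta_h$ are $0$ and when all are $1$. They do not depend on $z$ or $U_m$, and $R_i^0\le R_i(\zeta)\le R_i^1$. Hence
\[
\Delta\le\sum_id_i\Big[\zeta_i(1-\eta_{n_i})\nabla\phi(R_i^1)-(1-\zeta_i)\eta_{n_i}\nabla\phi(R_i^0)\Big].
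\]
Summand $i$ vanishes when $z\notin Q_i$. Averaging with \eqref{eq:mean} gives
\begin{equation}\label{eq:drift}
\E[\Psi_{t-1}\mid\gH_t]-\Psi_t\le\sum_i\frac{|Q_i|}{t}\,\E_{\rm urn}\Big[p_i(1-\eta_{n_i})\,d_i\nabla\phi(R_i^1)-(1-p_i)\eta_{n_i}\,d_i\nabla\phi(R_i^0)\Big].
\end{equation}

\parbold{Part 4: every summand is nonpositive} Apply Lemma~\ref{lem:urn} with $n=n_i$ and $n'=n_i'$. The factor $d_i$ is the same on both coupled paths: it is $1$ for $i=0$, and otherwise it depends only on the draws before $n_i=n_i'$. The coupled ball counts satisfy $x_u^-\le x_u^+$ for all $u$, and $x_u^-+1\le x_u^+$ for $u\ge n_i$. So whenever $n_h>n_i$,
\[
g_h(x^-_{n_h-1}+1)\le g_h(x^+_{n_h-1}).
\]
All other terms of $R_i$ are nondecreasing in the ball counts. It follows that $R_i^1$ on the path $\eta^-$ is at most $R_i^0$ on the path $\eta^+$. The two weights have equal expectations and $\nabla\phi$ is nondecreasing, so summand $i$ of \eqref{eq:drift} is at most zero. This proves \eqref{eq:super}.

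If the peers are split into cells, average over each cell of $Q_0$ separately, with $q$ equal to its size. Each cell contributes one summand of the same form to \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Sort $W$ and deal its elements cyclically into $r$ classes. Every class has size $j'\ge j$ and satisfies the hypothesis of Lemma~\ref{lem:main}. Realize $B_j$ and $B_{j'}$ in the same urn. Exchangeability gives $B_{j'}/j'=\E[B_j/j\mid B_{j'}]$, so $\E\phi(B_{j'}/j')\le\E\phi(B_j/j)$. Since $\Err(W)$ is a convex combination of the error rates of the classes, Jensen's inequality yields \eqref{eq:cx}.

\citet{marchal2017} show that a $\mathrm{Beta}(a,b)$ variable $\Theta$ satisfies $\E e^{\lambda(\Theta-\E\Theta)}\le\exp(\lambda^2/(8(a+b+1)))$ for all real $\lambda$. Together with Hoeffding's lemma for the binomial law, this gives
\[
\E e^{\lambda(B_j/j-\alpha)}\le\exp\Big(\frac{\lambda^2}{8}\Big(\frac1j+\frac1{\ell+2}\Big)\Big).
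\]
The tail bound follows from \eqref{eq:cx} and Chernoff's inequality.

For equality, take $\ell+j$ disjoint edges of size $r$ in uniform order. Give all nodes of an edge one fixed true-label score, distinct across edges. Let $W$ index the nodes of the last $j$ edges, and apply Theorem~\ref{thm:fixed}.
\end{proof}

\subsection{Label Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Fix $b$ and drop it from the notation. An old edge never gains a leaf, so $P_t\setminus\{e_t\}\subseteq P_{t-1}$. Let $O_t$ consist of the $\min(\ell,N_t)$ oldest edges of $P_t$. Every calibration edge used at time $t$ lies in $O_t$. An edge of $O_{t-1}$ that remains in $P_t$ also lies in $O_t$. With $D_t=P_{t-1}\setminus P_t$, we therefore have
\begin{equation}\label{eq:union}
\Big|\bigcup_{t\le T}O_t\Big|\le\min(\ell,N_T)+\sum_{t=1}^T|O_{t-1}\cap D_t|.
\end{equation}

Put $h(N)=\sum_{i=1}^N\min(1,\ell/i)$. The set $D_t$ is $\gF_{t-1}$-measurable, because $\gF_{t-1}$ includes $e_t$. Given $\gF_{t-1}$, the set $O_{t-1}$ is a uniform subset of $P_{t-1}$ of its size. Hence
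\[
\E\big[|O_{t-1}\cap D_t|\mid\gF_{t-1}\big]=|D_t|\min(1,\ell/N_{t-1})\le h(N_{t-1})-h(N_{t-1}-|D_t|),
\]
where all terms are zero if $N_{t-1}=0$. Since $N_{t-1}-|D_t|=N_t-\one\{e_t\in P_t\}$, the right side equals
\[
h(N_{t-1})-h(N_t)+\one\{e_t\in P_t\}\min(1,\ell/N_t).
\]
Given $\gF_t$, the last term has mean $\min(N_t,\ell)/t\le\min(1,\ell/t)$. Summing over $t$, the expectation of \eqref{eq:union} given $\gF_T$ is at most
\[
\min(\ell,N_T)-h(N_T)+h(T)=\ell+\sum_{\max(\ell,N_T)<i\le T}\frac\ell i\le\ell\Big(1+\log\frac T{\max(\ell,N_T)}\Big).
\]
The $b$-th leaf of an edge always occupies one of the positions $b,\dots,r$ of its list. Each edge counted in \eqref{eq:union} thus causes at most $r-b+1$ requests. Sum over $b$.
\end{proof}

\begin{lemma}\label{lem:growth}
Assume \eqref{eq:power} and $r=2$, and put $t(m)=\lceil(4m)^{1/\sigma}/c_1\rceil$. Then $\Pr[K_{t(m)}<m]\le8/m$. Moreover, there is an integer $\rho\ge300$, depending only on $\sigma,c_1,c_2$, such that the sets $V_m=\{i:m/\rho<i\le\rho m\}$ satisfy
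\[
\frac1m\sum_{i\le m}\Pr[v_i\notin V_m]\le\frac1{150}+\frac8m .
\]
\end{lemma}

\begin{proof}
Let $Z$ count the nodes $i\le4m$ that appear by time $t(m)$. Each appears with probability at least $1-e^{-1}$, so $\E Z\ge2m$. Let $Z_h$ be the same count with edge $e_h$ omitted. Then $0\le Z-Z_h\le2$ and $\sum_h(Z-Z_h)\le Z\le4m$. The Efron--Stein inequality gives $\mathrm{Var}\,Z\le\sum_h\E(Z-Z_h)^2$ whenever each $Z_h$ is a function of the independent inputs other than the $h$-th \citep[Theorem~3.1]{blm2013}. So $\mathrm{Var}\,Z\le8m$, and Chebyshev's inequality proves the first claim.

At most $m/\rho$ of the nodes $v_1,\dots,v_m$ are at most $m/\rho$. The expected number of nodes above $\rho m$ that appear by time $t(m)$ is at most
\[
t(m)\sum_{i>\rho m}w_i\le C'm\rho^{1-1/\sigma},
\]
where $C'$ depends only on $\sigma,c_1,c_2$. Choose $\rho\ge300$ with $C'\rho^{1-1/\sigma}\le1/300$. The event $K_{t(m)}<m$ contributes at most $8/m$.
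\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
We prove the two bounds in turn.

\parbold{Part 1: lower bound} Take an $\epsilon$-calibrated method. Let $\Pr_0$ denote the law under i.i.d.\ labels with mean $p_0=\alpha-\epsilon$. We may assume that the cost is at most $M^{1/4}$, since otherwise the claim holds for large $M$.

Fix a multiple $m$ of $L$ in $[\sqrt M,M]$. Let $\Pr_1$ be the law under which the labels remain independent, but those in $V_m$ have mean $p_1=\alpha+5\epsilon$. Note that $p_1\le6\alpha\le0.6$.

Split $\{1,\dots,m\}$ into consecutive blocks of length $L$, and let $W$ be an independent uniformly chosen block. The \emph{transcript} consists of the unlabeled edges, the method's randomness, $W$, and all requests and answers. It determines the following two fractions:
\begin{itemize}
\item $I_1$, the fraction of $i\in W$ for which $1\in\gC_i$ or the label of $v_i$ was requested;
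\item $I_2$, the fraction of $i\in W$ for which $v_i\notin V_m$.
\end{itemize}
Consider the event $G=\{I_1\le\epsilon/(3\alpha),\ I_2\le1/6\}$.

For large $M$, condition (I) gives $\E_0I_1\le\epsilon/(15\alpha)+M^{-1/4}\le\epsilon/(12\alpha)$, and Lemma~\ref{lem:growth} gives $\E_0I_2\le1/120$. By Markov's inequality, $\Pr_0[G]\ge1-\frac14-\frac1{20}=0.7$.

Given the transcript, unrequested labels retain their prior distribution. Therefore, on $G$,
\[
\E_1[\Err(W)\mid\text{transcript}]\ge p_1(1-I_1)-6\epsilon I_2\ge\alpha+5\epsilon-2\epsilon-\epsilon=\alpha+2\epsilon .
\]
Condition (V) holds for every labeling and block, and hence for their mixtures. Conditional Jensen gives $\epsilon\ge\E_1(\Err(W)-\alpha)_+\ge2\epsilon\Pr_1[G]$. So $\Pr_1[G]\le1/2$.

By Pinsker's inequality, the Kullback--Leibler divergence of the transcript under $\Pr_0$ relative to $\Pr_1$ is at least $2(0.2)^2=0.08$. Let $q_m$ be the expected number of distinct nodes of $V_m$ requested under $\Pr_0$. Only these requests have different answer distributions under the two laws. By the chain rule, the divergence equals $q_m\,\mathrm{kl}(p_0,p_1)$, where the Bernoulli divergence satisfies
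\[
\mathrm{kl}(p_0,p_1)\le\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{36\epsilon^2}{\alpha(1-\alpha)}\le\frac{40\epsilon^2}{\alpha}.
\]
Thus $q_m\ge\alpha/(500\epsilon^2)$.

Apply this to $m=m_0,m_0\rho^2,m_0\rho^4,\dots$ up to $M$, where $m_0=L\lceil\sqrt M/L\rceil$. The corresponding sets $V_m$ are disjoint, and for large $M$ there are at least $\log M/(5\log\rho)$ of them. All $q_m$ are computed under the same law $\Pr_0$, so they add up:
\[
\Lambda(M)\ge\frac{1}{2500\log\rho}\cdot\frac{\alpha}{\epsilon^2}\log M .
\]

\parbold{Part 2: upper bound} Run LeafCP with $\ell=\lceil100\alpha/\epsilon^2\rceil$ at level $\alpha'=k/(\ell+1)$, where $k=\lfloor\alpha(\ell+1)\rfloor$. Use the score $s(v,y)=\one\{y=0\}+\xi_v$ with independent $\xi_v\sim\mathrm{Uniform}(0,1)$.

\emph{Cost.} Only nodes older than $v_M$ are requested. By Theorem~\ref{thm:labels} and Lemma~\ref{lem:growth}, the cost for large $M$ is at most
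\[
3\ell(1+\log t(M))+M\cdot\frac8M\le C\frac{\alpha}{\epsilon^2}\log M .
\]

\emph{Condition (V).} Since $K_T\to\infty$ almost surely, letting $T\to\infty$ in Theorem~\ref{thm:law} removes the conditioning. Here $j=\lfloor L/2\rfloor\ge\alpha/\epsilon^2$, and $\Err(W)$ has mean $\alpha'\le\alpha$. By \eqref{eq:moments},
\[
\E(\Err(W)-\alpha)_+\le\tfrac12\E|\Err(W)-\alpha'|\le\tfrac12\sqrt{\alpha(1/j+1/\ell)}\le\epsilon .
\]

\emph{Condition (I).} Condition on the unlabeled edges, and consider a node $v_i$ with $|S|=\ell$. Its calibration scores are i.i.d.\ and independent of $\xi_{v_i}$. Their distribution function $F$ is continuous, with $F(x)=p_0x$ on $[0,1]$. The value of $F$ at the $k$-th smallest calibration score is $\Theta\sim\mathrm{Beta}(k,\ell+1-k)$. If $1\in\gC_i$, then $\Theta\le p_0\xi_{v_i}\le\alpha\xi_{v_i}$. The probability of this event is at most
\[
\frac{\E(\alpha-\Theta)_+}{\alpha}\le\frac1\alpha\Big(\frac1\ell+\frac12\sqrt{\frac\alpha\ell}\Big)\le0.06\,\frac\epsilon\alpha .
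\]
A node born at time $t$ has $|S|<\ell$ only if $e_t\in P_t^b$ and $N_t^b\le\ell$. For each $b$ this has probability at most $\ell/t$. The expected number of such nodes among $v_1,\dots,v_m$ is thus at most $2\ell(1+\log t(m))+8=o(m)$. Since $0.06<1/15$, condition (I) holds for large $M$.
\end{proof}

\section{Limitations of EdgeEx CP}

EdgeEx CP gives each calibration node the weight $1/\deg(v)$ in the current graph. Its threshold is the smallest calibration score at which the cumulative weight reaches $\alpha(1+\text{total weight})$. It returns the labels whose score is at least this threshold. The weights are meant to undo the degree bias of an endpoint of a random edge. But the test nodes are the ones that the calibration edges missed, and they can be unlike a typical node.

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $d>2/\alpha$ be even. Take $d^2$ disjoint cliques on $d+1$ nodes each, all labeled $0$. Add $d$ isolated edges whose endpoints are labeled $1$. The number of edges is even, and we let $n$ be half of it. Use the score $s(v,y)=\one\{y=0\}+\xi_v$, where the $\xi_v\in(0,1)$ are distinct node features.

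Any $d$ given edges all fall in a specified half of the sequence with probability at most $2^{-d}$. So, except with probability $(d^2(d+1)+1)2^{-d}$, every clique node is a calibration node and some isolated edge arrives after time $n$. For large $d$ the exceptional probability is below $\delta$.

Outside the exceptional event, test nodes exist and all have label $1$. At every time from $n$ onwards, the clique nodes have total weight at least $d^2$. The calibration nodes with label $1$ have total weight at most $2d<\alpha d^2$. The threshold therefore exceeds $1$, while every test node has a true-label score below $1$.
\end{proof}

The same argument applies if the additional $1$ is omitted from the normalization.

\section{Related Works}

\parbold{CP for graphs} The closest work is \citet{zb2024}. The edge-exchangeable node-classification problem, the freedom of prediction time and the notion of an evaluation mask all come from there. \citet{clarkson2023} weights calibration nodes by proximity. \citet{lunde2023} and \citet{lunde2026} treat non-uniform sampling and missingness in jointly exchangeable arrays. \citet{luo2021} use edge exchangeability to test edges, which are themselves the exchangeable units. To our knowledge, none of this literature gives an exact guarantee for new nodes under edge exchangeability, or determines its label cost.

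\parbold{Selection and unseen species} Once the peers are identified, Theorem~\ref{thm:exact} is an instance of the symmetry principle behind Mondrian CP \citep{vovk2005} and selection-conditional CP \citep{jin2024,bao2024,sale2025}. We do not claim that principle. Letting singletons stand in for unseen objects is due to \citet{good1953}. \citet{xie2025} use conformal Good--Turing p-values to predict whether a label is new, and \citet{sesia2023} study coverage over distinct queries to a sketch.

\parbold{Empirical coverage} \citet{marques2023}, \citet{huang2023} and \citet{gazin2024} obtain exact urn laws for one exchangeable vector of scores and one calibration set. Theorem~\ref{thm:law} allows both the scores and the calibration set to change with the test node. \citet{cheng2026} use a convex ordering for a single p-value assembled from successive models. Revealing the data backwards is the device behind the independence of online conformal errors \citep{vovk2005}. The within-level step in \eqref{eq:separate} is the marginal-contribution inequality for convex games \citep{shapley1971}.

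\parbold{Online CP and label budgets} Feedback methods \citep{gibbs2021,xu2026} and their label-efficient versions \citep{skalse2026,zhang2026} need no exchangeability. They control cumulative error, rather than the coverage of each node or of an arbitrary mask. Our proof of Theorem~\ref{thm:labels} follows the tradition of backwards analysis \citep{seidel1993}, and its harmonic sum is familiar from reservoir sampling \citep{vitter1985}. The change of measure for adaptive requests in Theorem~\ref{thm:optimal} is standard in bandit lower bounds \citep{kaufmann2016}.

\end{document}
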